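\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.95in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\title{Exact Limit Dynamics of Stochastic Recursive Inclusions\\ with Iterate-Dependent Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar proved that a stochastic recursive inclusion with iterate-dependent Markov noise tracks the differential inclusion obtained by averaging its drift over all stationary distributions of the noise. We show that the iterates obey a smaller, in general non-convex, dynamics. At almost every time the average is taken over a single chain class of the noise, and the class changes only along transitions that the noise can make. No continuity of the drift or of the transition kernel is needed. We obtain a limit set theorem for the iterate and the noise jointly, and prove its converse. For finite noise spaces we determine exactly which sets are limit sets with positive probability for a given drift and a given kernel. The answer depends on ratios of vanishing transition probabilities, and so cannot be read off from the averaged inclusion.
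\end{abstract}

\section{Introduction}
Consider the recursion
\begin{equation}\label{sri}
X_{n+1}-X_n-a(n)M_{n+1}\in a(n)H(X_n,S_n),
\end{equation}
where $X_n\in\R^d$, $H$ is set-valued, $M_{n+1}$ is additive noise, and $S_{n+1}$ is drawn from a kernel $\Pi(X_n,S_n)$ on a compact metric space $\cS$. Without $S_n$, such recursions are covered by the theory of asymptotic pseudotrajectories (APTs), developed in \cite{BH,Ben} and extended to set-valued drifts in \cite{BHS}. Single-valued drifts with non-ergodic Markov noise were treated in \cite{Bor06}.

Yaji and Bhatnagar \cite{YB} combined the two settings. They assume that $H$ has non-empty compact convex values, a closed graph and linear growth, and that $\Pi$ is continuous. The step sizes are non-increasing, square summable and not summable, the additive noise is negligible, and the iterates are bounded. Their main result \cite[Theorem 6.6]{YB} is that the interpolated iterates are almost surely an APT of
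\begin{equation}\label{old}
\dot x\in\hat H(x):=\bigcup_{\mu\in D(x)}\int_{\cS}H(x,s)\,\mu(ds),
\end{equation}
where $D(x)$ is the set of stationary distributions of $\Pi(x,\cdot)$. Later work on two time scales \cite{YB2,Bor24}, discontinuous drifts \cite{NY} and mirror descent \cite{PB} also describes the limit by convex inclusions.

Inclusion \eqref{old} allows any mixture of stationary distributions at any time, even if the noise cannot travel between their supports. The question of selecting among invariant measures is raised, for two time scales, in \cite{Bor24}. In \cite{Bor26} it is argued that a stationary non-ergodic environment selects one ergodic class. It is also noted there that the classes may change with the iterate, but no dynamics is derived for that situation. In this paper we identify this dynamics for \eqref{sri} and prove the following.
\begin{itemize}
\item[(1)] Every limit path of the iterates is the first component of a solution of a \emph{lifted inclusion} on $\R^d\times\cS$, and the limit set of $(X_n,S_n)$ is chain transitive for it (Theorems \ref{apt} and \ref{ls}). Under the assumptions of \cite{YB} this implies their theorem, and it is strictly stronger. In section \ref{relay}, \eqref{old} admits every $1$-Lipschitz path in $[-1,1]$, whereas the lifted inclusion leaves one periodic orbit.
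\item[(2)] The description cannot be improved under our assumptions, which allow vanishing perturbations of the noise. Every chain transitive set is the almost sure limit set of a recursion whose limit paths are \emph{all} the solutions in that set (Theorem \ref{conv}(i)).
\item[(3)] For finite $\cS$ we obtain a necessary and sufficient condition with no perturbation of $H$ or $\Pi$ (Theorems \ref{fin} and \ref{conv}(ii)).
\end{itemize}
These results need neither convexity nor continuity of the data. They therefore give asymptotic, though not finite-time, information on the discontinuous kernels singled out as an open direction in \cite{CM}.

Several ingredients come from earlier work. Averaging by occupation measures follows \cite{Bor06}; its deterministic counterpart is in \cite{AV}. Chain classes and trapping sets are due to Conley \cite{Con}; see \cite{Akin} for closed relations. Converse limit set theorems without Markov noise go back to \cite{Bow,BH}. Chain transitivity for stochastic approximations of a given hybrid system is proved in \cite{GT}. There, finitely many jumps separate any two points of a solution, whereas here an unbounded number of noise transitions is averaged at each instant. Our converse also borrows the covering argument of viability theory \cite[Chapter 4]{AC} and the idea of limit-sure reachability \cite{AHK}.

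\medskip\noindent\emph{Organization of the paper:}
Section \ref{ass} lists the assumptions and section \ref{back} collects background. The lifted inclusion is defined in section \ref{lim}, and the recursion is analyzed in section \ref{ana}. Section \ref{finite} sharpens the analysis for finite noise spaces, and section \ref{real} proves the converses. Section \ref{app} gives two applications and section \ref{concl} states what remains open.

\section{Recursion and assumptions}\label{ass}
Let $\cS$ be a compact metric space and $\cP(\cS)$ its space of probability measures with the Prohorov metric. We write $\pi f=\int f\,d\pi$. Products carry the maximum metric. If $Z$ is a subset of a product with first factor $\R^d$, then $Z_x$ denotes its slice at $x$. We study
\begin{equation}\label{rec}
X_{n+1}=X_n+a(n)(V_n+M_{n+1}).
\end{equation}
Put $t(n)=\sum_{m<n}a(m)$. A sequence $\{e_n\}$ is \emph{negligible} if, for every $T>0$,
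\[
\lim_{n\to\infty}\ \max\Big\{\Big\|\sum_{m=n}^{k-1}a(m)e_m\Big\|:\ k\ge n,\ t(k)-t(n)\le T\Big\}=0 .
\]
The assumptions are as follows.
\begin{itemize}
\item[(A1)] $G\subseteq\R^d\times\cS\times\R^d\times\cP(\cS)$ and $R\subseteq\R^d\times\cS\times\cS$ are closed sets such that
\begin{itemize}
\item[(i)] for every $r$, $v$ is bounded on $\{(x,s,v,\pi)\in G:\|x\|\le r\}$,
\item[(ii)] if $(x,s,v,\pi)\in G$ and $s'\in\supp\pi$, then $(x,s,s')\in R$.
\end{itemize}
\item[(A2)] $(X_n,S_n)$ is adapted to a filtration $\{\mathscr F_n\}$, $\pi_n$ is the conditional law of $S_{n+1}$ given $\mathscr F_n$, and almost surely
\[
\dist\big((X_n,S_n,V_n,\pi_n),G\big)\to0,\qquad \dist\big((X_n,S_n,S_{n+1}),R\big)\to0 .
\]
\item[(A3)] $\{a(n)\}$ is deterministic, positive and non-increasing, $\sum_n a(n)=\infty$ and $a(n)\log n\to0$.
\item[(A4)] $\{M_{n+1}\}$ is almost surely negligible.
\end{itemize}

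We call a pair $(G,R)$ satisfying (A1) a \emph{model}. The set $G$ lists the available drifts and transition laws, and $R$ lists the possible transitions. Assumption (A2) allows any control to choose among them.

To cover \eqref{sri}, let $H$ be any map with non-empty values that is bounded on bounded sets, and let $\Pi$ be any Borel kernel. Their \emph{canonical model} is
\[
G=\overline{\{(x,s,v,\Pi(x,s)):v\in H(x,s)\}},\qquad R=\overline{\{(x,s,s'):s'\in\supp\Pi(x,s)\}}.
\]
It satisfies (A1)(ii) because, when $\pi_k\to\pi$, every point of $\supp\pi$ is a limit of points of $\supp\pi_k$. A recursion is \emph{exact} for $(H,\Pi)$ if $V_n\in H(X_n,S_n)$ and $\pi_n=\Pi(X_n,S_n)$ for all $n$. Exact recursions satisfy (A2), since $S_{n+1}\in\supp\pi_n$ almost surely.

The step sizes of \cite{YB} satisfy $na(n)^2\to0$, and hence (A3). The logarithmic condition is the usual one for bounded martingale noise \cite{Ben}. Assumption (A4) is that of \cite{YB}.

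We do not assume stability, and state our results on the event $\Omega_b=\{\sup_n\|X_n\|<\infty\}$. Almost surely on $\Omega_b$, the sequence $\{V_n\}$ is bounded and $X_{n+1}-X_n\to0$.

\section{Background}\label{back}
\subsection{Chain classes and traps}
Fix a model $(G,R)$. Let $\mathscr B$ be the family of open balls in $\R^d$ with rational center and radius. Let $\mathscr O$ be the family of finite unions of sets from a countable base of $\cS$.

\begin{definition}[chain class]
A \emph{$\rho$-chain at $x$} is a sequence $s_0,\dots,s_m$, $m\ge0$, with $\dist((x,s_i,s_{i+1}),R)<\rho$ for $i<m$. Write $s\preceq_x s'$ if for every $\rho>0$ there is such a chain from $s$ to $s'$. The \emph{class} of $s$ at $x$ is $[s]_x=\{s':s\preceq_xs'\text{ and }s'\preceq_xs\}$.
\end{definition}
For finite $\cS$, the classes are the strongly connected components of the directed graph $R_x$.

\begin{definition}[trap]
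A pair $(B,U)\in\mathscr B\times\mathscr O$ is a \emph{trap} if $(y,u,u')\in R$, $y\in\bar B$ and $u\in\bar U$ imply $u'\in U$.
\end{definition}
There are only countably many traps. The next lemma, a version of Conley's construction with a parameter, shows that they separate the classes at every $x$.

\begin{lemma}[separation]\label{sep}
If $s\not\preceq_xs'$, there is a trap $(B,U)$ with $x\in B$, $s\in U$ and $s'\notin\bar U$.
\end{lemma}
\begin{proof}
Choose $0<\rho<\dist(s,s')$ such that $s'$ is not in the set $W$ of end points of $\rho$-chains at $x$ starting from $s$. Let
\[
W'=\{u':(y,u,u')\in R\text{ for some }y,u\text{ with }\|y-x\|<\rho,\ \dist(u,W)<\rho\}.
\]
A point at distance less than $\rho$ from $W'$ can be appended to a chain, so it lies in $W$. Hence the closure $C$ of $\{s\}\cup W'$ satisfies $C\subseteq\bar W$ and $\dist(s',C)\ge\rho$. Cover $C$ by finitely many base sets that meet $C$ and have diameter less than $\rho/2$, and let $U$ be their union. Then $s\in U$, $s'\notin\bar U$, and $\dist(u,W)<\rho$ for $u\in\bar U$. Choose $B\ni x$ with $\|y-x\|<\rho$ on $\bar B$. If $(y,u,u')\in R$ with $y\in\bar B$ and $u\in\bar U$, then $u'\in W'\subseteq U$.
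\end{proof}

\subsection{Two facts about martingales}
The maximal Azuma--Hoeffding inequality states that martingale differences with $|\xi_m|\le c_m$ satisfy
\[
\mathbb P\Big(\max_k\Big|\sum_{m\le k}\xi_m\Big|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2\sum_m c_m^2}\Big).
\]
L\'evy's extension of the Borel--Cantelli lemma states that, almost surely, events $E_n\in\mathscr F_{n+1}$ occur infinitely often (i.o.) if and only if $\sum_n\mathbb P(E_n\mid\mathscr F_n)=\infty$. Thus almost surely, for all $B\in\mathscr B$ and $U,U'\in\mathscr O$ simultaneously,
\begin{equation}\label{levy}
(X_n,S_n,S_{n+1})\in B\times U\times U'\ \text{ i.o.}\iff\sum_n1_B(X_n)1_U(S_n)\,\pi_n(U')=\infty .
\end{equation}

\section{Lifted inclusion and its properties}\label{lim}
A probability measure $\nu(ds,dv,d\pi)$ on the compact set $G_x$ is \emph{balanced} if $\int(f(s)-\pi f)\,d\nu=0$ for all continuous $f$. Equivalently, its $s$-marginal $\nu_\cS$ equals $\int\pi\,d\nu$. For $C\subseteq\cS$ define the possibly empty set
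\[
F(x,C)=\Big\{\int v\,d\nu:\ \nu\text{ is balanced on }G_x,\ \supp\nu_\cS\subseteq C\Big\}.
\]

\begin{definition}[lifted inclusion]
A \emph{solution} of $(G,R)$ on a non-degenerate interval $I$ is a pair $\bz=(\bx,\sigma)$, with $\bx:I\to\R^d$ locally Lipschitz and $\sigma:I\to\cS$ an arbitrary map, such that the following hold.
\begin{itemize}
\item[(S1)] For almost every $t\in I$,
\[
\dot\bx(t)\in F\big(\bx(t),[\sigma(t)]_{\bx(t)}\big).
\]
\item[(S2)] For all $t<t'$ in $I$ and $\rho>0$, there are times $t=t_0\le\dots\le t_m=t'$ and states $\sigma(t)=s_0,\dots,s_m=\sigma(t')$ with
\[
t_{i+1}-t_i<\rho,\qquad\dist\big((\bx(t_i),s_i,s_{i+1}),R\big)<\rho\qquad(i<m).
\]
\end{itemize}
We write $\Sigma(G,R)$ for the set of first components of solutions on $\R$.
\end{definition}
Condition (S1) confines the averaging to one class, and (S2) governs changes of class. Enlarging $G$ and $R$ enlarges both the classes and $F$. So a solution of a model is also a solution of every larger model.

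\begin{lemma}[comparison]\label{comp}
Let $H$ and $\Pi$ be as in \cite{YB}, with canonical model $(G,R)$. Then $F(x,\cS)=\hat H(x)$. In particular, every element of $\Sigma(G,R)$ solves \eqref{old}.
\end{lemma}
\begin{proof}
The set defining $G$ is already closed, so $\nu$ is balanced if and only if $\nu_\cS\in D(x)$. The conditional mean of $v$ given $s$ lies almost surely in the compact convex set $H(x,s)$. This gives $F(x,\cS)\subseteq\hat H(x)$. Conversely, given $\mu\in D(x)$ and a measurable selection $h$ of $H(x,\cdot)$, take the image of $\mu$ under $s\mapsto(s,h(s),\Pi(x,s))$.
\end{proof}

Let $\Lambda\subseteq\R^d\times\cS$ be non-empty and compact. The \emph{restriction} of $(G,R)$ to $\Lambda$ is
\[
G^\Lambda=\{(x,s,v,\pi)\in G:s\in\Lambda_x,\ \pi(\Lambda_x)=1\},\qquad R^\Lambda=\{(x,s,s')\in R:s,s'\in\Lambda_x\}.
\]
This is again a model. Indeed, $\pi(\Lambda_x)=(\delta_x\otimes\pi)(\Lambda)$ is upper semicontinuous in $(x,\pi)$, so $G^\Lambda$ is closed, and the other conditions are immediate.

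\begin{definition}[chain transitivity]
A model $(G',R')$ is \emph{chain transitive on $\Lambda$} if the following hold.
\begin{itemize}
\item[(C1)] The projection of $G'$ to $\R^d\times\cS$ is $\Lambda$, and $R'_x\subseteq\Lambda_x\times\Lambda_x$ for all $x$.
\item[(C2)] For all $z,z'\in\Lambda$ and $\epsilon,T>0$, there are $k\ge1$ and solutions $\bz_i$ of $(G',R')$ on $[0,T_i]$, with $T_i\ge T$ for $1\le i\le k$, such that $\dist(z,\bz_1(0))$, $\dist(\bz_k(T_k),z')$ and all $\dist(\bz_i(T_i),\bz_{i+1}(0))$ are less than $\epsilon$.
\end{itemize}
\end{definition}
Under (C1) every solution takes its values in $\Lambda$. To see this, let $\rho\to0$ in the first and last links of (S2).

\section{Recursion analysis}\label{ana}
Assume (A1)--(A4). Let $\bar X$ be the linear interpolation with $\bar X(t(n))=X_n$, equal to $X_0$ at negative times. A \emph{limit path} is a locally uniform limit of $\bar X(r_k+\cdot)$ with $r_k\to\infty$. The \emph{joint limit set} is the set of limit points of $(X_n,S_n)$. In this section it is denoted by $\Lambda$.

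\subsection{Preliminaries}
\begin{lemma}\label{bal}
Almost surely, $\{f(S_n)-\pi_nf\}$ is negligible for every continuous $f:\cS\to\R$.
\end{lemma}
\begin{proof}
By separability it suffices to treat one $f$ with $|f|\le1$. If $t(k)-t(n)\le T$, then $\sum_{m=n}^{k-1}a(m)^2\le Ta(n)$. So the probability that $|\sum_{m=n}^{k-1}a(m)(f(S_{m+1})-\pi_mf)|\ge\eta$ for some such $k$ is at most $2\exp(-\eta^2/(8Ta(n)))$. This is summable in $n$ by (A3), and hence $\{f(S_{n+1})-\pi_nf\}$ is almost surely negligible. Summation by parts gives $|\sum_{m=n}^{k-1}a(m)(f(S_m)-f(S_{m+1}))|\le2a(n)$, which finishes the proof.
\end{proof}

Say that a model $(G',R')$ \emph{carries} a sample path if every limit point of $(X_n,S_n,V_n,\pi_n)$ is in $G'$ and every limit point of $(X_n,S_n,S_{n+1})$ is in $R'$. The model may depend on the path.

\begin{lemma}\label{carry}
Almost surely on $\Omega_b$, the model $(G^\Lambda,R^\Lambda)$ carries the path and satisfies (C1).
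\end{lemma}
\begin{proof}
Since $X_{n+1}-X_n\to0$, the limit points of $(X_n,S_{n+1})$ lie in $\Lambda$. With (A2), this gives the assertion about $R^\Lambda$.

Let $(x,s,v,\pi)\in G$ be a limit point of $(X_n,S_n,V_n,\pi_n)$ and let $s'\notin\Lambda_x$. Choose $B\in\mathscr B$ and $U'\in\mathscr O$ containing $x$ and $s'$, with $\bar B\times\bar U'$ disjoint from $\Lambda$. Then $(X_n,S_{n+1})\in B\times U'$ only finitely often, so $\sum_n1_B(X_n)\pi_n(U')<\infty$ by \eqref{levy}. As $U'$ is open, $\pi(U')=0$. Therefore $\pi(\Lambda_x)=1$. Finally, by compactness every point of $\Lambda$ extends to a limit point of $(X_n,S_n,V_n,\pi_n)$, which gives (C1).
\end{proof}

\subsection{Main result: asymptotic pseudotrajectory}
Fix a path in $\Omega_b$ outside the null sets above. The noise has no equicontinuity, so we pass to the limit along a free ultrafilter $\cU$ on $\mathbb N$. ``For most $k$'' means for all $k$ in some member of $\cU$.

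\begin{proposition}\label{main}
Let $(G',R')$ carry the path, and let $r_k\to\infty$ and $\lambda_k\to1$. Let $n_k(t)$ be the index $n$ with $r_k+\lambda_kt\in[t(n),t(n+1))$, which is defined for large $k$. Put
\[
\bx(t)=\lim_\cU X_{n_k(t)},\qquad\sigma(t)=\lim_\cU S_{n_k(t)} .
\]
Then $(\bx,\sigma)$ is a solution of $(G',R')$ on $\R$, and the first limit is locally uniform.
\end{proposition}
\begin{proof}
Classes, traps and $F$ refer to $(G',R')$. Let $K=\sup_n\|V_n\|$. By (A4), uniformly for $t\le t'$ in a compact set,
\begin{equation}\label{inc}
X_{n_k(t')}-X_{n_k(t)}=\sum_{n=n_k(t)}^{n_k(t')-1}a(n)V_n+o(1),\qquad\sum_{n=n_k(t)}^{n_k(t')-1}a(n)=t'-t+o(1).
\end{equation}
So $\bx$ is $K$-Lipschitz, and convergence on finite grids implies locally uniform convergence.

\emph{Step 1: (S2).} Fix $t<t'$ and $\rho$, and let $m=n_k(t')-n_k(t)$. For $0<i<m$ take $s_i=S_{n_k(t)+i}$ and $t_i=(t(n_k(t)+i)-r_k)/\lambda_k$. The end points are prescribed by (S2). Since $\dist((X_n,S_n,S_{n+1}),R')\to0$, these sequences satisfy (S2) for most $k$.

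\emph{Step 2: only countably many times are exceptional.} Let $(B,U)$ be a trap. For all large $n$,
\[
X_n\in B,\ S_n\in U\implies S_{n+1}\in U,
\]
because otherwise some limit point $(y,u,u')\in R'$ would have $y\in\bar B$, $u\in\bar U$ and $u'\notin U$. Let $J$ be a compact interval with rational end points and $\bx(J)\subset B$. For most $k$, the function $t\mapsto1_U(S_{n_k(t)})$ is then non-decreasing on $J$. Choose $\theta_k\in J$ such that it equals $0$ to the left of $\theta_k$ and $1$ to the right. Let $\Theta$ be the countable set of the numbers $\lim_\cU\theta_k$ obtained from all $(B,U,J)$. Every $t\notin\Theta$ has the following property.
\begin{itemize}
\item[$(*)$] For each trap $(B,U)$ with $\bx(t)\in B$ and each sufficiently small $h>0$, for most $k$, $1_U(S_n)$ is constant on $n_k(t)\le n\le n_k(t+h)$.
\end{itemize}

\emph{Step 3: (S1).} Let $t\notin\Theta$ be a point at which $\bx$ is differentiable. Enumerate the traps with $\bx(t)\in B$, and let $\{f_i\}$ be dense in $C(\cS)$. For each $j$ choose $h_j<1/j$ so small that $(*)$ applies to the first $j$ traps. Let $\nu_j$ be the probability measure proportional to
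\[
\sum_{n=n_k(t)}^{n_k(t+h_j)-1}a(n)\,\delta_{(X_n,S_n,V_n,\pi_n)},
\]
where $k=k_j$ is chosen so that
\begin{itemize}
\item[(a)] the constancy in $(*)$ holds for the first $j$ traps,
\item[(b)] $n_k(t)\ge j$, $\dist(S_{n_k(t)},\sigma(t))<1/j$, and $\|X_n-\bx(t)\|\le(K+1)/j$ for all $n$ in the sum,
\item[(c)] $\|\int v\,d\nu_j-(\bx(t+h_j)-\bx(t))/h_j\|<1/j$, and $|\int(f_i(s)-\pi f_i)\,d\nu_j|<1/j$ for $i\le j$.
\end{itemize}
By $(*)$, \eqref{inc} and Lemma \ref{bal}, these finitely many conditions hold for most $k$.

The measures $\nu_j$ live on a fixed compact set, so a subsequence converges to some $\nu$. By (b), $\nu$ is supported on $\{\bx(t)\}\times G'_{\bx(t)}$. By (c), it is balanced and $\int v\,d\nu=\dot\bx(t)$.

Let $s\in\supp\nu_\cS$. Along the subsequence, $s$ is a limit of states $S_{l_j}$ with $l_j$ in the $j$-th sum. Suppose $s\notin[\sigma(t)]_{\bx(t)}$. Lemma \ref{sep} gives a trap with $\bx(t)\in B$ such that one of $s,\sigma(t)$ is in $U$ and the other is outside $\bar U$. Then $1_U(S_{l_j})\ne1_U(S_{n_{k_j}(t)})$ for large $j$, contrary to (a). So $\supp\nu_\cS\subseteq[\sigma(t)]_{\bx(t)}$, which proves (S1).
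\end{proof}

Take $\lambda_k=1$ and apply Lemma \ref{carry}. A limit along $\cU$ in the metrizable space $C(\R,\R^d)$ is also the limit of a subsequence, so we obtain the following.

\begin{theorem}[APT]\label{apt}
Assume (A1)--(A4). Almost surely on $\Omega_b$, every sequence $\bar X(r_k+\cdot)$ with $r_k\to\infty$ has a locally uniformly convergent subsequence, and every limit path belongs to
\[
\Sigma(G^\Lambda,R^\Lambda)\subseteq\Sigma(G,R).
\]
In particular, the distance in $C(\R,\R^d)$ from $\bar X(r+\cdot)$ to $\Sigma(G^\Lambda,R^\Lambda)$ tends to $0$ as $r\to\infty$.
\end{theorem}
By Lemma \ref{comp}, this contains \cite[Theorem 6.6]{YB}.

\subsection{Characterization of limit sets}
\begin{theorem}[Limit set]\label{ls}
Assume (A1)--(A4). Almost surely on $\Omega_b$, every model that carries the path and satisfies (C1) is chain transitive on the joint limit set $\Lambda$. In particular, this holds for $(G^\Lambda,R^\Lambda)$.
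\end{theorem}
\begin{proof}
Put $Z(r)=(X_n,S_n)$ for $r\in[t(n),t(n+1))$, and fix $\epsilon,T>0$. We claim that for all large $r$ and all $\ell\in[T,2T]$, some solution of duration at least $T$ begins at distance less than $\epsilon/2$ from $Z(r)$ and ends at distance less than $\epsilon/2$ from $Z(r+\ell)$. If not, there are counterexamples with $r_k\to\infty$ and $\ell_k\to\ell$. Proposition \ref{main} with $\lambda_k=\ell_k/\ell$ gives a solution with $\bz(0)=\lim_\cU Z(r_k)$ and $\bz(\ell)=\lim_\cU Z(r_k+\ell_k)$, a contradiction.

Given $z,z'\in\Lambda$, choose a large $r$ and $r'\ge r+T$ with $Z(r)$ and $Z(r')$ within $\epsilon/2$ of $z$ and $z'$. Cut $[r,r']$ into intervals with lengths in $[T,2T]$ and apply the claim to each. This gives (C2).
\end{proof}

\section{Finite-state Markov noise}\label{finite}
Let $\cS$ be finite and let $(G,R)$ be the canonical model of $(H,\Pi)$. An exact recursion obeys one more constraint. It can use a rare transition infinitely often only if the risk of leaving the limit set is of smaller order than the probability of that transition. For a non-empty compact $\Lambda$, let $R_*^\Lambda$ be the set of $(x,s,s')$ with $s,s'\in\Lambda_x$ such that, for every $\delta>0$, some $y$ satisfies
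\begin{equation}\label{safe}
\|y-x\|<\delta,\qquad\Pi(y,s)(\cS\setminus\Lambda_x)<\delta\,\Pi(y,s)(\{s'\}).
\end{equation}
The strict inequality forces $\Pi(y,s)(\{s'\})>0$, so $R^\Lambda_*\subseteq R^\Lambda$.

\begin{lemma}
$(G^\Lambda,R_*^\Lambda)$ is a model.
\end{lemma}
\begin{proof}
If $x_k\to x$, then $\Lambda_{x_k}\subseteq\Lambda_x$ for large $k$. For such $k$, the second inequality of \eqref{safe} for $x_k$ implies it for $x$. Hence $R_*^\Lambda$ is closed. Next let $(x,s,v,\pi)\in G^\Lambda$ and $\pi(\{s'\})>0$. There are $y_k\to x$ with $\Pi(y_k,s)\to\pi$. Since $\pi(\cS\setminus\Lambda_x)=0$, they satisfy \eqref{safe} for large $k$.
\end{proof}

\begin{theorem}[Limit set for finite noise]\label{fin}
Let $\cS$ be finite. Consider an exact recursion for $(H,\Pi)$ satisfying (A3) and (A4), with joint limit set $\Lambda$. Almost surely on $\Omega_b$, the model $(G^\Lambda,R^\Lambda_*)$ is chain transitive on $\Lambda$, and all limit paths belong to $\Sigma(G^\Lambda,R^\Lambda_*)$.
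\end{theorem}
\begin{proof}
By Lemma \ref{carry}, Proposition \ref{main} and Theorem \ref{ls}, it suffices to show that each limit point $(x,s,s')$ of $(X_n,S_n,S_{n+1})$ is in $R^\Lambda_*$. Given $\delta$, choose $B\in\mathscr B$ containing $x$, of diameter less than $\delta$, with $\bar B\times(\cS\setminus\Lambda_x)$ disjoint from $\Lambda$. Summing over those $n$ for which $X_n\in B$ and $S_n=s$, we get from \eqref{levy}
\[
\sum\Pi(X_n,s)(\cS\setminus\Lambda_x)<\infty,\qquad\sum\Pi(X_n,s)(\{s'\})=\infty .
\]
So $y=X_n$ satisfies \eqref{safe} for one of these $n$.
\end{proof}

\section{Converse of the limit set theorems}\label{real}
Let $\Lambda$ now be a deterministic non-empty compact set, and let $(G',R')$ be chain transitive on it. We treat two cases together.
\begin{itemize}
\item Case I: $(G,R)$ is any model and $(G',R')=(G^\Lambda,R^\Lambda)$.
\item Case II: we are in the setting of section \ref{finite} and $(G',R')=(G^\Lambda,R^\Lambda_*)$.
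\end{itemize}
Solutions, classes and $F$ refer to $(G',R')$. Let $L$ be the projection of $\Lambda$ to $\R^d$. Let $K\ge1$ bound $\|v\|$ on the part of $G$ where $\dist(x,L)\le1$. All solutions then have $K$-Lipschitz first components.

We shall choose $X_n$ and $V_n$ and define $M_{n+1}$ by \eqref{rec}. The difficulty is that a prescribed noise transition may have a very small probability. Failures will be frequent, and the errors they cause must stay small per unit time if (A4) is to hold. We therefore alternate between attempts to traverse $\Lambda$ and a procedure that stays near $\Lambda$ whichever transitions occur.

\subsection{Discretization}
Fix $\epsilon\in(0,1/2]$, a finite set $A\subseteq\cS$ and a Borel map $q:\cS\to A$ with $\dist(q(s),s)\le\epsilon$. In Case II, take $A=\cS$, let $q$ be the identity, and take $2\epsilon$ smaller than all distances between distinct states. For $y\in L$ define a directed graph with vertex set and edge set
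\[
A(y)=\{b\in A:\dist(b,\Lambda_y)\le2\epsilon\},\qquad E(y)=\{(b,b')\in A^2:\dist((b,b'),R'_y)\le2\epsilon\}.
\]
By (C1), $E(y)\subseteq A(y)^2$. The set of $y$ whose graph contains a given vertex or edge is closed. So each $x\in L$ has a radius $r(x)\in(0,\epsilon]$ such that
\begin{equation}\label{usc}
y\in L,\ \|y-x\|\le r(x)\implies A(y)\subseteq A(x),\ E(y)\subseteq E(x).
\end{equation}

\begin{definition}[move]
A \emph{move} with \emph{site} $y\in L$ from the state $b\in A(y)$ is a triple $(x,v,\pi)$ with $\|x-y\|\le\epsilon$, $\|v\|\le K$ and $\pi(A)=1$. We require $(x,b,v,\pi)$ to be within $2\epsilon$ of $G$ in Case I, and to belong to $G$ in Case II. To make this move when $S_n=b$ is to set $X_n=x$ and $V_n=v$, and to draw $S_{n+1}$ from $\pi$. The move \emph{leaks} if $(b,S_{n+1})\notin E(y)$.
\end{definition}
If $(y,s,v,\pi)\in G'$ and $\dist(b,s)\le2\epsilon$, then $(y,v,\pi\circ q^{-1})$ is a move, which we call \emph{plain}. Plain moves never leak, by (A1)(ii). They exist for every $y\in L$ and $b\in A(y)$, by (C1).

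A \emph{hop} is a triple $(y,b,b')$ with $(b,b')\in E(y)$. It is attempted by one move with site $y$, and it \emph{succeeds} if the next state is $b'$.

\begin{lemma}[hops]\label{hop}
Suppose finitely many hops are attempted in order until one fails. For every $\delta>0$ the moves can be chosen so that all hops succeed with some probability $p>0$, and a leak has probability at most $\delta p$. In Case I, leaks can be excluded altogether.
\end{lemma}
\begin{proof}
In Case I, take a plain move and replace its law $\pi$ by $(1-\epsilon)\pi+\epsilon\delta_{b'}$.

In Case II, first consider one hop $(y,b,b')\in R_*^\Lambda$. If $b''\in\Lambda_y$ and $(b,b'')\notin E(y)$, then \eqref{safe} fails for $(y,b,b'')$ and some $\delta$. Hence there is a constant $c$ such that, for all $x$ near $y$, a draw from $\Pi(x,b)$ leaks with probability at most $c\,\Pi(x,b)(\cS\setminus\Lambda_y)$. Now apply \eqref{safe} to $(y,b,b')$. It yields moves $(x,v,\Pi(x,b))$, with $v\in H(x,b)$, that have positive success probability and an arbitrarily small ratio of leak to success probability.

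For $m$ hops, choose the moves from last to first, so that the leak and success probabilities satisfy $l_i\le(\delta/m)\,p_ip_{i+1}\cdots p_m$. The total leak probability is then $\sum_ip_1\cdots p_{i-1}l_i\le\delta\,p_1\cdots p_m$.
\end{proof}
In Case I we always use the moves that cannot leak.

Let $b\in A(x)$, and let $D\subseteq A(x)$ be reachable in $E(x)$ from every vertex that is reachable from $b$. To \emph{steer at $x$} from $b$ to $D$, attempt the hops of a fixed path to $D$, all with site $x$. After a failure without a leak, start again from the current vertex. There are finitely many paths, so steering ends after an almost surely finite number of steps. At most one attempt is completed. Summing the bound of Lemma \ref{hop} over the attempts shows that steering leaks with probability at most $\delta$, where $\delta$ can be prescribed.

\begin{definition}[cruise]
A \emph{cruise} $(y,b,w)$ is a stationary randomized choice of plain moves with site $y$, under which the state is an irreducible Markov chain on a subset of $A$ containing $b$, and the stationary mean of $v$ is $w$.
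\end{definition}

\begin{lemma}[cruises]\label{cruise}
Every $w\in F(y,C)$ is a convex combination of the velocities $w_i$ of finitely many cruises $(y,q(s_i),w_i)$ with $s_i\in C$.
\end{lemma}
\begin{proof}
Let $\nu$ be a balanced measure representing $w$, and put $\mu=\nu_\cS\circ q^{-1}$. In a state $b$ with $\mu(b)>0$, draw $(s,v,\pi)$ from $\nu(\,\cdot\mid q(s)=b)$ and make the corresponding plain move. The resulting transition matrix $P$ satisfies
\[
\sum_b\mu(b)P(b,b')=\int\pi(q^{-1}\{b'\})\,d\nu=\mu(b').
\]
So $\supp\mu\subseteq q(C)$ is a disjoint union of closed irreducible sets $A_i$. Each gives a cruise with velocity $w_i=\int v\,d\nu(\,\cdot\mid q(s)\in A_i)$, and $w=\sum_i\mu(A_i)w_i$.
\end{proof}

\begin{definition}[plan]
A \emph{plan} is a finite list of hops and cruises, each beginning at the state where its predecessor ends. A cruise $(y,b,w)$ begins and ends at $b$ and is assigned a duration. Hops have duration zero. The items thus occupy consecutive closed intervals of \emph{plan time}, and we let $w(t)$ be the cruise velocity at plan time $t$. A plan of total duration $T$ \emph{follows} $\bx:[0,T]\to L$ \emph{within $\rho$} if the site of each item is within $\rho$ of $\bx(t)$ throughout the interval of that item, and
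\[
\Big\|\bx(t)-\bx(0)-\int_0^tw(u)\,du\Big\|\le\rho\qquad(0\le t\le T).
\]
\end{definition}

\begin{lemma}[plans]\label{plan}
Let $(\bx,\sigma)$ be a solution on $[0,T]$, and let $b\in A$ satisfy $\dist(b,\sigma(0))<2\epsilon$. For every $\rho>0$, some plan from $b$ to $q(\sigma(T))$ follows $\bx$ within $\rho$.
\end{lemma}
\begin{proof}
Cut $[0,T]$ into intervals of equal length $\Delta$. The mean of $\dot\bx$ on one of them is in the closed convex hull of the values $\dot\bx(\xi)$ at interior points $\xi$ where (S1) holds. By Lemma \ref{cruise}, this mean is within $\Delta$ of a finite convex combination of velocities of cruises $(\bx(\xi),q(s),w)$ with $s\in[\sigma(\xi)]_{\bx(\xi)}$. Give each cruise the duration $\Delta$ times its weight, and list all the cruises in order of $\xi$.

Consider consecutive cruises, with data $(\xi,s)$ and $(\xi',s')$. Join $s$ to $\sigma(\xi)$ by a chain at $\bx(\xi)$. If $\xi<\xi'$, join $\sigma(\xi)$ to $\sigma(\xi')$ by (S2). Then join $\sigma(\xi')$ to $s'$ by a chain at $\bx(\xi')$. In the same way join $\sigma(0)$ to the first cruise, and the last cruise to $\sigma(T)$. Use in all these chains a precision
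\[
\eta<\min\{\Delta,\ \epsilon,\ 2\epsilon-\dist(b,\sigma(0))\}.
\]
Each link $(\bx(t),u,u')$ is within $\eta$ of a point of $R'$, with first coordinate $y$ say, and then $(y,q(u),q(u'))$ is a hop. In the very first link we may use $b$ in place of $q(\sigma(0))$.

The sites of this plan are within $(K+1)\Delta$ of $\bx$ at the corresponding plan times. The integral error is at most $(T+2K)\Delta$. Take $\Delta$ small.
\end{proof}

\subsection{One stage of the construction}
We now use a constant step size $\alpha\le1$. A cruise $(y,b,w)$ of duration $\theta$ is run for $\lceil\theta/\alpha\rceil$ steps and then continued until the state is $b$. A stage is made of \emph{legs} of two kinds, each of which follows one solution. Between legs we keep an \emph{anchor} $p\in L$ such that the current state is in $A(p)$.

\medskip\noindent\emph{Holding legs.} For $x\in L$ put $\tau(x)=r(x)/(3K)$ and $\rho(x)=\epsilon\tau(x)$. Cover $L$ by finitely many open balls with centers $x\in L$ and radii $\rho(x)$. Fix one center $x$, and let $C$ be a terminal component of its graph, that is, a strongly connected component which no edge leaves.

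Choose $b\in C$. By (C1) and (A1)(ii), there is $(x,s,s')\in R'$ with $\dist(b,s)\le2\epsilon$. By (C2), there is a solution $(\bx,\sigma)$ on $[0,\tau(x)]$ starting within $\rho(x)$ of $(x,s')$. Put $b_C=q(\sigma(0))$. Then $(b,b_C)\in E(x)$, so $b_C\in C$. Take a plan from $b_C$ as in Lemma \ref{plan}, following $\bx$ within $\rho(x)$. Its sites are within $2\rho(x)+K\tau(x)\le r(x)$ of $x$. By \eqref{usc}, all its hops are edges of $E(x)$, and therefore they stay inside $C$.

A holding leg runs as follows. Take the first ball of the cover that contains the anchor, and let $x$ be its center. The current state is in $A(x)$ by \eqref{usc}. Steer at $x$ to the set of all the vertices $b_C$. Then run the plan of the vertex reached, replacing each hop $(y,b,b')$ by steering at $x$ from $b$ to $b'$. This is possible because $C$ is terminal. Unless there is a leak, the leg is almost surely completed, with final state $q(\sigma(\tau(x)))$. The new anchor is $\bx(\tau(x))$.

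\medskip\noindent\emph{Tours.} The solutions used in holding legs have finitely many end points $z\in\Lambda$. For each such $z$ choose a finite list of solutions, all of duration at least $1$, with the following properties.
\begin{itemize}
\item[(T1)] The first starts at distance less than $\epsilon$ from $z$. Each later one starts at distance less than $\epsilon$ from the end of its predecessor.
\item[(T2)] Their initial points are $2\epsilon$-dense in $\Lambda$.
\item[(T3)] For each $\bx\in\Sigma(G',R')$, one of them has duration $2/\epsilon$ and first component uniformly within $\epsilon$ of $\bx(\cdot-1/\epsilon)$.
\end{itemize}
Such a list exists. By the Arzel\`a--Ascoli theorem, finitely many solutions suffice for (T3). By (C2), used with $\epsilon/2$, we can join them and pass by each point of a finite $\epsilon$-net of $\Lambda$.

By (T1) and Lemma \ref{plan}, there are consecutive plans, starting from the final state of the holding leg, that follow these solutions within $\epsilon$. A \emph{tour} runs these plans, one per leg, and attempts each hop once. It is abandoned at the first failed hop, whose site becomes the anchor. After a completed tour, the anchor is the end of the last curve.

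\medskip\noindent\emph{The stage.} Repeat the following round. Run holding legs until their durations $\tau(x)$ add up to at least $1$. Then attempt a tour, unless one has already been completed. Stop if there is a leak.

Consider a leg whose plan follows $\bx$ within $\rho$. Suppose it occupies the steps $n\le m<n'$ and stops at plan time $T'$, and put $u_m=\min\{\alpha(m-n),T'\}$. The leg is \emph{accurate} if $|\alpha(n'-n)-T'|\le\rho/K$ and
\begin{equation}\label{acc}
\|X_m-\bx(u_m)\|\le3\epsilon\quad(n\le m<n'),\qquad
\Big\|\alpha\sum_{k=n}^{m-1}V_k-\bx(u_m)+\bx(0)\Big\|\le2\rho\quad(n\le m\le n').
\end{equation}

\begin{proposition}\label{stage}
For every $\delta>0$ there are a choice of moves, $T\ge1$ and $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, and run the stage for $\lceil T/\alpha\rceil$ steps from any anchor $p\in L$ and any state in $A(p)$. With probability at least $1-4\delta$,
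\begin{itemize}
\item[(i)] there is no leak, and a tour is completed with all its legs accurate;
\item[(ii)] $\|X_0-p\|\le5\epsilon$, and $W_m=X_m-\alpha\sum_{k<m}V_k$ satisfies
\[
\|W_m-W_{m'}\|\le c\,\epsilon\,(1+\alpha|m-m'|)
\]
throughout the stage, where $c$ is an absolute constant.
\end{itemize}
\end{proposition}
\begin{proof}
For the estimates, imagine that the rounds continue past the cut-off. We make the choices in four steps, each of which discards an event of probability at most $\delta$.

First, choose the moves of each tour by Lemma \ref{hop}. At most one tour is completed, so the probability that some tour leaks is at most $\delta$.

Second, let $p_0>0$ be the least completion probability of a tour, and choose $N\ge1$ with $(1-p_0)^N\le\delta$. Discard the event that $N$ tours are attempted and all fail. Let $T^\sharp$ be the largest total duration of a tour, and put $T=2N(2+T^\sharp)$. Then $N$ rounds of accurate legs end before time $T$.

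Third, note that as long as the legs are accurate,
\begin{equation}\label{space}
\text{a holding leg lasts at least }\tau(x)/2,\text{ and tour legs begin at least }1/2\text{ apart.}
\end{equation}
For the second assertion, recall that an abandoned tour is followed by holding legs of total duration at least $1$. Count the legs begun by time $T+1$, up to and including the first one that leaks or is inaccurate. By \eqref{space}, their number is bounded independently of $\alpha$ and of the steering moves. Each involves a bounded number of steerings. Choose the steering moves so that the probability of a leak in any of these is at most $\delta$.

Fourth, all moves are now fixed. In a given leg, the number of steps spent on hops, on steering and on returning at the ends of cruises is bounded in probability as $\alpha\to0$. In a cruise, $\alpha\max_{m\le\lceil\theta/\alpha\rceil}\|\sum_{k<m}(V_k-w)\|\to0$ by the strong law for finite irreducible chains. Moreover, every position used in the leg is within $2\epsilon$ of the curve at the current plan time. For steering, this holds because the curve stays within $r(x)\le\epsilon$ of $x$. Hence the probability that the leg does not leak but is inaccurate tends to $0$. There are finitely many plans and initial states, so for small $\alpha_0$ the total probability of this event over the legs counted above is at most $\delta$.

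Outside the four discarded events, all legs begun in the stage are accurate and free of leaks, and (i) holds. The first curve starts within $2\rho(x)$ of $p$, so $\|X_0-p\|\le5\epsilon$.

To bound $W$, attach to a leg beginning at step $n$ the vector $Q=\bx(0)-\alpha\sum_{k<n}V_k$. By \eqref{acc}, $\|W_m-Q\|\le5\epsilon$ during the leg. If the next leg has curve $\bx'$ and vector $Q'$, then
\[
\|Q'-Q\|\le3\rho+\|\bx'(0)-\bx(T')\| .
\]
The last term is at most $\epsilon$ if the next leg is a tour leg. It is at most $2\rho(x)$ if the next leg is a holding leg with center $x$, with an extra $\epsilon$ if a tour has just been abandoned. So the changes of $Q$ are covered by charging $5\epsilon\tau(x)$ to each holding leg and $5\epsilon$ to each tour leg. Together with \eqref{space} and $\tau(x)\le1$, this gives (ii).
\end{proof}

\subsection{Realization of limit sets}
\begin{theorem}[Converse]\label{conv}
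Let $\Lambda\subseteq\R^d\times\cS$ be non-empty and compact.
\begin{itemize}
\item[(i)] Let $(G,R)$ be a model such that $(G^\Lambda,R^\Lambda)$ is chain transitive on $\Lambda$. There is a recursion satisfying (A2)--(A4) which almost surely is bounded, has joint limit set $\Lambda$, and has $\Sigma(G^\Lambda,R^\Lambda)$ as its set of limit paths.
\item[(ii)] Let $\cS$ be finite, let $(G,R)$ be the canonical model of $(H,\Pi)$, and let $(G^\Lambda,R_*^\Lambda)$ be chain transitive on $\Lambda$. For every $\delta\in(0,1)$ there is an exact recursion satisfying (A3) and (A4) which, with probability at least $1-\delta$, is bounded, has joint limit set $\Lambda$, and has $\Sigma(G^\Lambda,R_*^\Lambda)$ as its set of limit paths.
\end{itemize}
In both parts, $a(0)\le1$ and $\sum_na(n)^2<\infty$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1)$ and small $\epsilon_j\downarrow0$, $j\ge1$. Apply Proposition \ref{stage} with $\epsilon_j$ and $\delta2^{-j-3}$, and denote the resulting data by $A_j$, $q_j$ and $T_j$. Choose admissible step sizes $\alpha_j$ that decrease and satisfy $\alpha_j(T_j+2)\le2^{-j}$.

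Run the stages in turn, stopping if there is a leak. Suppose stage $j$ ends with a move with site $y$, so that the state $b$ is in $A_j(y)$. Choose $(y,s,v,\pi)\in G'$ with $\dist(b,s)\le2\epsilon_j$, and make one more step of size $\alpha_j$ with the triple $(y,v,\pi\circ q_{j+1}^{-1})$. The new state is in $A_{j+1}(y)$, and stage $j+1$ starts with anchor $y$. The step sizes are deterministic, non-increasing, square summable and not summable.

Define $M_{n+1}$ by \eqref{rec}, and let $\mathscr F_n$ be generated by the states and moves with index at most $n$. Call a stage \emph{good} if both conclusions of Proposition \ref{stage} hold for it. By the Borel--Cantelli lemma, almost surely either there is a leak or all late stages are good. The probability of a leak is zero in Case I and at most $\delta/2$ in Case II.

Consider a path without leaks whose late stages are good. In stage $j$, both distances in (A2), and the distance from $(X_n,S_n)$ to $\Lambda$, are at most $2\epsilon_j$. Put $W_n=X_n-\sum_{k<n}a(k)V_k$, so that
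\[
\sum_{m=n}^{k-1}a(m)M_{m+1}=W_k-W_n .
\]
Between good stages $j$ and $j+1$, $W$ changes by at most $6\epsilon_j+2K\alpha_j$. A time interval of length $T$ meets at most $T+2$ stages. So Proposition \ref{stage}(ii) shows that $\{M_{n+1}\}$ is negligible.

By (T2) and \eqref{acc}, the pairs $(X_n,S_n)$ of a good stage come within $5\epsilon_j$ of every point of $\Lambda$. Thus the joint limit set is $\Lambda$. Given $\bx\in\Sigma(G',R')$, let $r_j-1/\epsilon_j$ be the starting time of the leg provided by (T3) in the completed tour of stage $j$. By \eqref{acc}, $\bar X(r_j+\cdot)\to\bx$ locally uniformly. In Case I, Theorem \ref{apt} excludes other limit paths. This proves (i).

In Case II the moves belong to $G$, and it remains to make them exact. Fix a countable dense subset of $\{(x,s,v,\Pi(x,s)):v\in H(x,s)\}$. At step $n$, take its first element $(X'_n,S_n,V'_n,\pi'_n)$ that is within $\delta2^{-n-2}$ of the prescribed move in position, in velocity and in total variation. Draw the next states of the two processes from a maximal coupling of $\pi_n$ and $\pi'_n$. After the first disagreement or leak, continue the primed recursion with zero additive noise, kernel $\Pi$ and a fixed selection of $H$. Its variables take countably many values, so they are measurable.

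The primed recursion is exact. With probability at least $1-\delta$ there is no disagreement and no leak. On that event, $X'_n-X_n\to0$ and $\sum_na(n)\|V'_n-V_n\|<\infty$. So the two recursions have the same joint limit set and limit paths, and the primed additive noise is almost surely negligible. Off that event, this noise is eventually zero. Hence (A4) holds. Theorem \ref{fin} excludes other limit paths, which proves (ii).
\end{proof}

Theorems \ref{fin} and \ref{conv}(ii) give the characterization announced in the introduction. \emph{For finite $\cS$, a non-empty compact set $\Lambda$ is, with positive probability, the joint limit set of a bounded run of some recursion \eqref{sri} satisfying (A3) and (A4) if and only if $(G^\Lambda,R^\Lambda_*)$ is chain transitive on $\Lambda$.} The statement is unchanged if (A3) is replaced by the step size assumption of \cite{YB}.

\section{Applications}\label{app}
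In both applications, $H$ and $\Pi$ satisfy the assumptions of \cite{YB}.

\subsection{Noise with hysteresis}\label{relay}
Let $d=1$, $\cS=\{-1,1\}$ and $H(x,s)=\{s\}$. The state $s$ changes sign with probability $\min\{1,(sx-1)^+\}$. For $|x|\le1$ every distribution is stationary, so $\hat H(x)=[-1,1]$. Hence \eqref{old} admits every $1$-Lipschitz path in $[-1,1]$, including all the constant ones.

For the lifted inclusion, note that $(x,s,-s)\in R$ exactly when $sx\ge1$. All classes are therefore singletons, and (S1) says that $\dot\bx=\sigma$ and $\sigma\bx\le1$ almost everywhere. A solution on $\R$ with $|\bx(t)|>1$ for some $t$ is unbounded in the past. So limit paths of bounded runs lie in $[-1,1]$.

By (S2), $\sigma$ is non-decreasing on intervals where $\bx<1$ and non-increasing on intervals where $\bx>-1$. Thus $\bx$ has constant slope while $|\bx|<1$. Near a visit to $1$ it is concave with slopes $\pm1$, so it turns back at once, and likewise at $-1$. By Theorem \ref{apt}, almost surely on $\Omega_b$, every limit path is a translate of the triangular wave of period $4$ between $-1$ and $1$.

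This difference can decide convergence. Put $g(x)=\min\{1,|x|\}$ and add a second coordinate $w$ with drift $(\frac14-g(x))w$. Over one period of the wave, $w$ is multiplied by $e^{-1}$, so bounded solutions on $\R$ have $w\equiv0$. The second coordinate of the iterates therefore tends to $0$ almost surely on $\Omega_b$. This does not follow from \eqref{old}, for which every point $(\frac14,w)$ is an equilibrium.

\subsection{A threshold invisible to the stationary distributions}
Let $d=1$, $\cS=\{-1,1,2\}$ and $H(x,s)=\{s-x\}$, and fix $\beta,\gamma>0$. The state $2$ is absorbing. A state $\pm1$ changes sign with probability $g(x)^\beta/2$, moves to $2$ with probability $g(x)^\gamma/2$, and otherwise stays put. For all $\beta$ and $\gamma$ we have $D(0)=\cP(\cS)$ and $D(x)=\{\delta_2\}$ for $x\ne0$. In particular, $0$ is always an equilibrium of \eqref{old}. Nevertheless, some exact recursion satisfying (A3) and (A4) converges to $0$ with positive probability if and only if $\gamma>\beta$.

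Indeed, if $X_n\to0$, then (A4) prevents $S_n$ from being eventually constant. So the joint limit set must be $\Lambda=\{0\}\times\{-1,1\}$. By \eqref{safe}, the two sign changes belong to $R^\Lambda_*$ exactly when $\gamma>\beta$. In that case $\{-1,1\}$ is one class, every pair $(0,\sigma)$ with values in $\Lambda$ is a solution, and Theorem \ref{conv}(ii) applies. Otherwise the classes are singletons, and (S1) requires $\dot\bx=\pm1$, which is impossible in $\Lambda$. Theorem \ref{fin} then excludes convergence to $0$.

\section{Conclusions and directions for future work}\label{concl}
Keeping track of the chain class of the noise replaces the averaged inclusion \eqref{old} by a smaller dynamics. Under (A1)--(A4) this dynamics describes the possible limit sets and limit paths exactly. For finite noise spaces, its refinement does so for every prescribed drift and kernel. Two questions are not settled here.
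\begin{itemize}
\item[(1)] For infinite $\cS$, the recursion in Theorem \ref{conv}(i) uses vanishing perturbations of the kernel. These cannot simply be dropped: the identity kernel on an interval has a single chain class, although the noise never moves. A characterization for exact recursions would need a finer notion of class.
\item[(2)] Theorem \ref{conv} chooses the step sizes and the additive noise, and the latter need not be a martingale difference sequence. For prescribed step sizes and non-degenerate martingale noise, further sets may be excluded.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Akin} E. Akin, \emph{The General Topology of Dynamical Systems}, American Mathematical Society, 1993.
\bibitem{AHK} L. de Alfaro, T. A. Henzinger and O. Kupferman, Concurrent reachability games, \emph{Theoret. Comput. Sci.} 386 (2007), 188--217.
\bibitem{AV} Z. Artstein and A. Vigodner, Singularly perturbed ordinary differential equations with dynamic limits, \emph{Proc. Roy. Soc. Edinburgh} 126A (1996), 541--569.
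\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.
\bibitem{Ben} M. Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 1--68.
\bibitem{BH} M. Bena\"im and M. W. Hirsch, Asymptotic pseudotrajectories and chain recurrent flows, with applications, \emph{J. Dynam. Differential Equations} 8 (1996), 141--176.
\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions, \emph{SIAM J. Control Optim.} 44 (2005), 328--348.
\bibitem{Bor06} V. S. Borkar, Stochastic approximation with `controlled Markov' noise, \emph{Systems Control Lett.} 55 (2006), 139--145.
\bibitem{Bor24} V. S. Borkar, Stochastic approximation with two time scales: the general case, arXiv:2412.19872.
\bibitem{Bor26} V. S. Borkar, Stochastic approximation in non-markovian environments revisited, arXiv:2603.21091.
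\bibitem{Bow} R. Bowen, $\omega$-limit sets for Axiom A diffeomorphisms, \emph{J. Differential Equations} 18 (1975), 333--339.
\bibitem{CM} Z. Chen and S. T. Maguluri, Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework, arXiv:2605.31309.
\bibitem{Con} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, American Mathematical Society, 1978.
\bibitem{GT} R. K. Goebel and A. R. Teel, Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems, arXiv:2604.08807.
\bibitem{NY} N. Nguyen and G. Yin, Stochastic approximation with discontinuous dynamics, differential inclusions, and applications, arXiv:2108.12652.
\bibitem{PB} A. K. Paul and S. Bhatnagar, Stochastic mirror descent under iterate-dependent Markov noise: analysis in the asymptotic and finite time regimes, arXiv:2605.15538.
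\bibitem{YB} V. G. Yaji and S. Bhatnagar, Stochastic recursive inclusions with non-additive iterate-dependent Markov noise, arXiv:1607.04735.
\bibitem{YB2} V. G. Yaji and S. Bhatnagar, Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise, \emph{Math. Oper. Res.} 45 (2020), 1405--1444.
\end{thebibliography}
\end{document}
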